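# Independent Learning of Strong Equilibria in Identical-Interest Stochastic Games with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent, payoff-based learners are known to approach Nash equilibrium in identical-interest stochastic games. We show that they can also rule out profitable *joint* deviations, in a time that does not depend on the number of agents $n$. We give actor-dual-critic dynamics in which each agent sees only the state, its own action and the common reward. With $m$ actions per agent and the other parameters fixed, $(m/\delta)^{O(k)}$ stages suffice to ensure that, with high probability, no coalition of $k$ agents can gain more than $\delta$. The guarantee holds for the last iterate, and no learner can improve the order of the exponent. Finding a pure profile with the same property takes $\Omega\big(\binom nk\big)$ stages. The dynamics also withstand simultaneous deviations by all $n$ agents within a Euclidean ball, again in a time independent of $n$. For every $p>2$, this is impossible for $\ell_p$ balls. The main tool is a dimension-free Harnack-type inequality for the exploration kernel.

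## 1 Introduction

In cooperative multi-agent reinforcement learning, many agents act in one environment and share one reward. Identical-interest stochastic games are the standard model. The most demanding information structure is the independent one, in which agents neither communicate nor observe each other's actions. Donmez, Arslantas and Sayin (2026) recently proposed actor-dual-critic dynamics for this setting, with an asymptotic guarantee of approximate Nash equilibrium.

For a team, however, Nash equilibrium is a weak prediction. If a task needs two agents at once, neglecting it is an equilibrium. In a large team, a poor profile may be an approximate equilibrium merely because no single agent matters. Team optimality has neither defect, but it can require trying all $m^n$ joint actions. Between the two lies *$k$-strong equilibrium*, in which no coalition of at most $k$ agents has a profitable deviation. The direct way to reach one is to let each of the $\binom nk$ coalitions coordinate its experiments.

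### 1.1 Contributions

Independent agents cannot form coalitions, and in a large team they could not afford to list them. We therefore ask:

> *Which joint deviations can independent, payoff-based learners rule out in a time that does not grow with the number of agents?*

We answer this question with upper and lower bounds whose exponents have the same order.

*Strong equilibrium without coalitions:* We give dynamics whose last iterate is a $k$-strong $\delta$-equilibrium after $(m/\delta)^{O(k)}$ stages along a single trajectory (Theorem 1 and Corollary 1). The agents have no identities or shared randomness, and they do not know $n$. Subject to reachability, rewards and transitions may depend on the joint action arbitrarily. The same profile resists deviations in which every agent moves a little, provided the squared moves have a bounded sum.

*Matching limits:* Even a centralized learner needs $(m/\delta)^{\Omega(k)}$ stages. The dependence on $n$ returns if the output must be pure, or if the squares are replaced by any higher power (Theorem 2). Thus, at fixed accuracy, $T$ stages buy stability against coalitions of size $\Theta(\log T)$, however large the team is.

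*A dimension-free inequality for exploration:* A random experiment that often contains a given coalition's deviation also moves a constant fraction of the other agents. We show that these bystanders can hide the improvement only at a very small set of profiles (Proposition 3). We then show that the critics reveal too little information to steer the actors into that set.

### 1.2 Related Work

Two ideas come from Donmez et al. (2026): separating a fast critic from a slow one, and absorbing exploration into an effective game. Their analysis, following Baudin and Laraki (2022), rests on the near-monotonicity of value estimates. Our slow critic is monotone by construction.

Most finite-time results concern unilateral deviations. Song et al. (2022) and Ding et al. (2022) obtain bounds polynomial in $n$ for Markov potential games, and Etesami (2026) obtains last-iterate rates along a single trajectory. With exact payoff information, Alatur et al. (2024) reduce the iteration count to order $\sqrt n$, and Cen et al. (2022) make it independent of $n$ in static identical-interest games. Anand and Karmarkar (2026) obtain polylogarithmic sample bounds for homogeneous agents.

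Strong equilibrium is due to Aumann (1959). Versions with bounded coalitions are studied by Andelman et al. (2009), by Pearce and Tambe (2007) under the name $k$-optimality, and by Ferguson et al. (2023) in common-interest games. The usual algorithms there let coalitions optimize jointly. Liu et al. (2026) study the computation of equilibria under coalitional deviations. Learning rules that select optimal outcomes are given by Marden et al. (2009), Yongacoglu et al. (2022) and Kiremitci et al. (2026). We know of no earlier bound independent of $n$ for coalitions of size $k\ge2$, even for centralized learners.

Several ingredients are borrowed. Keeping a baseline and adopting successful experiments is the principle of Marden et al. (2009). Holding strategies fixed over phases follows Arslan and Yüksel (2017). Proving an inequality in one coordinate and tensorizing it is the method of Bonami (1970), and our inequality is similar in spirit to the Harnack inequality of Wang (1997). Proposition 4 adapts the counting argument of Blum and Hardt (2015).

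Section 2 defines the model and Section 3 the dynamics. Section 4 states the results, which are proved in Section 5. Section 6 gives examples and Section 7 concludes.

**Notations.** Superscripts index agents. For a finite set $X$, $\Delta(X)$ is the set of distributions on $X$, and $\|\mu-\mu'\|=\frac12\sum_x|\mu(x)-\mu'(x)|$. For a function $g$ and a Markov kernel $K$, we write $\mu(g)=\sum_x\mu(x)g(x)$ and $Kg(x)=\sum_zK(x,z)g(z)$.

## 2 Stochastic Games

There are $n$ agents, a finite state set $\mathcal S$, and finite action sets $\mathcal A^i$ with $|\mathcal A^i|\le m$, where $m\ge2$. At stage $t$, the agents observe $s_t$ and choose a joint action $a_t$. A reward $r_t\in[0,1]$ and a next state $s_{t+1}$ are drawn from a distribution that depends only on $(s_t,a_t)$. All agents observe the same $r_t$.

A stationary profile $\pi$ consists of maps $\pi^i:\mathcal S\to\Delta(\mathcal A^i)$, and the agents randomize independently. For a discount factor $\gamma\in[0,1)$, its normalized value is
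$$v_\pi(s)=(1-\gamma)\,\mathrm E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\ \Big|\ s_0=s\Big]\in[0,1].$$

**Definition 1 (Strong equilibrium).** *A stationary profile $\pi$ is $(k,\delta)$-strong if no coalition of at most $k$ agents can raise the value at any state by more than $\delta$ while the others follow $\pi$. The coalition may use a correlated, history-dependent strategy.*

The case $k=1$ is $\delta$-Nash equilibrium, and $k=n$ is $\delta$-optimality for the team. The next notion puts no limit on the number of deviators.

**Definition 2 (Euclidean stability).** *A stationary profile $\pi$ is $(R,\delta)$-stable if $v_{\tilde\pi}\le v_\pi+\delta$ at all states for every stationary profile $\tilde\pi$ with*
$$\sum_{i=1}^n\|\tilde\pi^i(s)-\pi^i(s)\|^2\le R\qquad\forall s.\tag{1}$$

A coalition faces a finite discounted Markov decision process, so one pure stationary deviation is optimal for it from every state (Puterman, 1994, Chapter 6). Only such deviations need to be considered in Definition 1. In particular, every $(k,\delta)$-stable profile is $(k,\delta)$-strong.

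## 3 Trial-Based Actor-Dual-Critic Dynamics

Under $\epsilon$-greedy play, every agent explores a fraction $\epsilon$ of the time. We instead let roughly a fraction $\epsilon$ of the agents explore all of the time. The others then execute their actions exactly, which a large coalition needs.

At each state, the *actor* of agent $i$ holds a *mode* $x^i(s)\in X^i:=\mathcal A^i\cup\{*\}$. The mixed action $\mathcal E^i(x)$ executed in mode $x$ is the pure action $x$ if $x\in\mathcal A^i$, and the uniform distribution if $x=*$. We call an agent in mode $*$ an *explorer*.

Fix $\epsilon\in(0,1]$ and rates $\tau,\eta\in(0,1)$. The *commitment kernel* $K^i$ leaves pure modes unchanged and lets an explorer commit to a random action with probability $\tau$:
$$K^i(b,b)=1,\qquad K^i(*,b)=\frac{\tau}{|\mathcal A^i|},\qquad K^i(*,*)=1-\tau\qquad(b\in\mathcal A^i).$$
For each *level* $j\ge0$, let $\nu^i_j\in\Delta(X^i)$ give mass $\epsilon(1-\tau)^j$ to $*$ and spread the rest uniformly over $\mathcal A^i$. The *trial kernel* adds a small chance of redrawing the mode:
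$$P^i_j(x,\cdot)=(1-\eta)K^i(x,\cdot)+\eta\,\nu^i_{j+1}.\tag{2}$$

Play is divided into $L$ epochs. In each epoch the agents play trial modes, and the *fast critic* $q$ measures the result. The *slow critic* $v$ takes values in multiples of $1/J$. It serves as the continuation value, as the standard a trial must beat, and as the record of the level.

> **Algorithm 1** (agent $i$)
>
> **initialization:** for each $s$, set $v(s)=0$ and draw $x^i(s)\sim\nu^i_0$
>
> **for** each epoch $\ell=1,\dots,L$:
> 1. For each $s$, draw $z^i(s)\sim P^i_{j}(x^i(s),\cdot)$, where $j=Jv(s)$.
> 2. Play $a^i_t\sim\mathcal E^i(z^i(s_t))$ until every state has been played at least $N$ times in this epoch.
> 3. For each $s$, let $q(s)$ be the average of $(1-\gamma)r_t+\gamma v(s_{t+1})$ over the first $N$ of these plays at $s$.
> 4. For each $s$ with $q(s)\ge v(s)+2/J$, *accept*: set $x^i(s)\leftarrow z^i(s)$ and $v(s)\leftarrow v(s)+1/J$.
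>
> **thereafter:** play $\pi^i(s)=\mathcal E^i(x^i(s))$

All random draws are private and independent. The epoch boundaries and both critics are functions of the observed states and rewards, so the agents agree on them without communicating.

We write $x_\ell,v_\ell,\pi_\ell$ for the modes, the slow critic and the actor profile after epoch $\ell$. By induction, $q\le1$ and $v\le1-1/J$. Hence there are at most $J-1$ acceptances at each state.

## 4 Main Results

We first express deviations in terms of modes, and then choose the parameters.

### 4.1 Effective Game Formulation

Symbols without agent superscripts denote products over agents. Thus $X=\prod_iX^i$, $\nu_j=\bigotimes_i\nu^i_j$, $P_j=\bigotimes_iP^i_j$ and $\mathcal E(z)=(\mathcal E^i(z^i))_i$. For $v\in[0,1]^{\mathcal S}$ and a profile $y$ of mixed actions, define
$$Q_v(s,y)=\mathrm E\big[(1-\gamma)r_t+\gamma v(s_{t+1})\ \big|\ s_t=s,\ a_t\sim y\big]\in[0,1].$$
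This function is multilinear in $y$ and nondecreasing in $v$. The *effective stage game* has action sets $X^i$ and payoff $Q_v(s,\mathcal E(z))$. A small deviation in the original game can be reproduced in the effective game by a small change of the commitment kernel.

**Proposition 1.** *For every $x\in X^i$ and $y\in\Delta(\mathcal A^i)$, there is $\kappa\in\Delta(X^i)$ with*
$$\sum_z\kappa(z)\,\mathcal E^i(z)=y\qquad\text{and}\qquad\|\kappa-K^i(x,\cdot)\|\le m\,\|y-\mathcal E^i(x)\|.$$

*Proof.* If $x$ is pure, take $\kappa=y$. If $x=*$, let $m_i=|\mathcal A^i|$ and $\omega=\min\{1-\tau,\ m_i\min_by(b)\}$. Set $\kappa(*)=\omega$ and $\kappa(b)=y(b)-\omega/m_i$. This is a distribution and satisfies the first identity.

If $\omega=1-\tau$, then $\kappa(b)-K^i(*,b)=y(b)-1/m_i$, so the two distances are equal. Otherwise, both $\kappa$ and $K^i(*,\cdot)$ give mass at least $\omega$ to $*$. Their distance is then at most $1-\omega=m_i\max_b(1/m_i-y(b))\le m\|y-\mathcal E^i(*)\|$. ∎

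### 4.2 Two-Rate Trials

The two parts of (2) have different roles. Commitment preserves each agent's mixed action on average, and hence preserves expected payoffs, but it never moves a committed agent. Redrawing moves committed agents, but it does not preserve expected payoffs. We make redrawing much rarer than commitment, by a factor that does not depend on $n$.

**Assumption 1 (Parameters).** *For an accuracy $\delta\in(0,1)$ and a number of epochs $L\ge2$,*
$$J=\Big\lceil\frac4{(1-\gamma)\delta}\Big\rceil,\qquad N=\lceil J^2\ln L\rceil,\qquad\tau=\frac1{2J},\qquad\eta=\frac{c}{5000\,d^3},$$
*where $c=\epsilon/(4Jm)$ and $d=2J+2$.*

For $j\le J-1$ we have $\nu^i_j(*)\ge\epsilon/2$, and the definitions give
$$\nu^i_jK^i=\nu^i_jP^i_j=\nu^i_{j+1},\qquad\nu^i_{j+1}(z)\ge\nu^i_j(*)K^i(*,z)\ge c\quad\forall z\in X^i.\tag{3}$$

### 4.3 Convergence Results

Put $\Lambda_0=(\eta c)^{-2}$ and $\Lambda=m^2\Lambda_0=O(m^6J^{10}\epsilon^{-4})$. We measure a joint deviation from $y$ to $\tilde y$ by its *weight*
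$$w(\tilde y,y)=\prod_{i=1}^n\big(1+\Lambda\|\tilde y^i-y^i\|^2\big).$$
For $W\ge1$, the *strong gap* of a profile is
$$\mathrm{SG}_W(\pi)=\max\Big\{\max_s\big(v_{\tilde\pi}(s)-v_\pi(s)\big)\ :\ \tilde\pi\text{ stationary},\ w(\tilde\pi(s),\pi(s))\le W\ \ \forall s\Big\}.$$

**Assumption 2 (Reachability).** *Under every stationary profile and from every initial state, the expected number of stages up to and including the first play at any given state is at most $D$.*

If all transition probabilities are at least $p_o>0$, as in Donmez et al. (2026), this holds with $D=1+1/p_o$.

**Theorem 1 (Upper bound).** *Consider an identical-interest stochastic game with any number of agents. Suppose that all agents follow Algorithm 1 and that Assumptions 1 and 2 hold. Then the $L$ epochs last at most $LN|\mathcal S|D$ stages in expectation, and for every $W\ge1$,*
$$\Pr\big(\mathrm{SG}_W(\pi_L)>\delta\big)\le\frac{4|\mathcal S|^3J^4\,W}{\sqrt L}.\tag{4}$$

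A deviation by $k$ agents has weight at most $(1+\Lambda)^k$. A deviation satisfying (1) has weight at most $e^{\Lambda R}$. Taking $L=\lceil(4|\mathcal S|^3J^4W/\xi)^2\rceil$ gives the following.

**Corollary 1.** *Let $\xi\in(0,1)$, $k\ge 1$ and $R\ge1$. With probability at least $1-\xi$, the profile $\pi_L$ is*

*(i) $(k,\delta)$-strong, after $D\cdot\mathrm{poly}(|\mathcal S|,1/\xi)\cdot\big(\frac m{\epsilon(1-\gamma)\delta}\big)^{O(k)}$ expected stages;*

*(ii) $(R,\delta)$-stable, after $D\cdot\mathrm{poly}(|\mathcal S|,1/\xi)\cdot e^{O(\Lambda R)}$ expected stages.*

*All implied constants are absolute.*

The trial kernel does not depend on $k$ or $R$, so a longer run simply covers larger deviations. One may take $\epsilon=1$. A smaller $\epsilon$ makes the output nearly pure, as shown after Proposition 4.

The theorem also yields an asymptotic statement. Restart the algorithm with $\delta=1/h$ and $L=2^h$ for $h=2,3,\dots$. For a fixed game, the bounds (4) with $W=(1+\Lambda)^n$ are summable in $h$. The values of the outputs therefore converge almost surely to the team optimum.

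The next theorem shows what cannot be improved.

**Theorem 2 (Lower bounds).** *Consider single-state games with deterministic rewards. A centralized learner chooses $T$ joint actions, adaptively and possibly at random, observes their rewards, and outputs a profile. Suppose that, in every game of the stated size, the output has the stated property with probability at least $1/2$.*

*(i) If the output is $(k,\delta)$-strong, with $\delta\le1/400$, $m$ actions and $n\ge k/(4\sqrt\delta)$, then*
$$T\ge\frac12\Big(\frac{m-1}{10\sqrt\delta}\Big)^k-\frac1\delta.$$

*(ii) If the output is pure and $(k,\delta)$-strong, with $\delta<1$, two actions and $n\ge k$, then $T\ge\frac1{16}\binom nk-1$.*

*(iii) If the output is $(R,\delta)$-stable with the exponent $2$ in (1) replaced by $p\ge2$, and $\delta\le1/2$, with two actions and $n\ge R$, then*
$$T\ge\tfrac12\exp\big(R^{2/p}n^{1-2/p}/8\big)-4.$$

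Fix the remaining parameters. For $k\ge3$ and small $\delta$, the optimal learning time for $(k,\delta)$-strong equilibrium, in the worst case over $n$, is therefore $(m/\delta)^{\Theta(k)}$. For fixed $m$ and $\delta\le 1/2$, the optimal time for $(R,\delta)$-stability is $e^{\Theta(R)}$. Exponents below $2$ only shrink the set (1), so a bound independent of $n$ exists exactly when $p\le2$.

## 5 Convergence Analysis

### 5.1 Proof of the Upper Bound

We must show that a profitable joint deviation makes a successful trial likely. The probability that a given set of $k$ agents draws given modes does not depend on $n$. The difficulty is that about $\eta n$ other agents redraw their modes at the same time. We control their effect through a one-agent inequality with constant exactly one, which can be applied $n$ times without loss.

#### 5.1.1 A One-Agent Inequality

Fix an agent $i$ and a level $j\le J-1$. In this subsection only, write $K=K^i$, $P=P^i_j$, $\nu=\nu^i_j$ and $\nu'=\nu^i_{j+1}$. For $g:X^i\to[0,\infty)$, define
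$$Mg(x)=\max_{\kappa\in\Delta(X^i)}\frac{\kappa(g)}{1+\Lambda_0\|\kappa-K(x,\cdot)\|^2}.$$
For $u_1\ge0$ and $u_2>0$, let
$$\varphi(u_1,u_2)=u_1^{1+d/2}u_2^{-d/2},\qquad\Phi=\varphi^2.$$
The function $\varphi$ is the perspective of $u\mapsto u^{1+d/2}$. It is therefore convex and positively homogeneous of degree one, and hence subadditive. It increases in $u_1$ and decreases in $u_2$. Since $\varphi\ge0$, its square $\Phi$ is convex too.

**Proposition 2.** *For all $g\ge0$ and $h>0$ on $X^i$,*
$$\nu\big(\Phi(Mg,Ph)\big)\le\nu'\big(\Phi(g,h)\big).\tag{5}$$

*Proof.* The case $g\equiv0$ is trivial. Both sides scale in the same way when $g$ or $h$ is multiplied by a positive constant. Since $K(*,\cdot)$ has full support, we may assume that $Kg(*)=Kh(*)=1$.

*The gain from commitment.* Let $f=\varphi(g,h)$, so that $g=f^{2/(d+2)}h^{d/(d+2)}$. Define
$$B=f^2-(d+2)g+dh+1.$$
The weighted AM–GM inequality gives $(d+2)g\le4\sqrt{fh}+(d-2)h$. Therefore
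$$B\ge(f-1)^2+2\big(\sqrt f-\sqrt h\big)^2\ge0.\tag{6}$$
Let $\beta=\max_z\sqrt{B(z)}$. By Jensen's inequality, $K[\Phi(g,h)](x)-\Phi(Kg(x),Kh(x))\ge0$ for every $x$. At $x=*$, this difference equals $KB(*)$. Averaging over $\nu$ and using (3), we get
$$\nu'\big(\Phi(g,h)\big)-\nu\big(\Phi(Kg,Kh)\big)\ge\nu(*)\,KB(*)\ge c\beta^2.$$
It remains to prove that
$$\nu\big(\Phi(Mg,Ph)-\Phi(Kg,Kh)\big)\le c\beta^2.\tag{7}$$

*The cost of deviations.* Clearly $Kg\le Mg\le\max g$. Write $\operatorname{osc}g=\max g-\min g$. If $\theta=\|\kappa-K(x,\cdot)\|$, then $\kappa(g)\le Kg(x)+\theta\operatorname{osc}g$. Consequently
$$Mg-Kg\le\sup_{\theta\ge0}\frac{\theta\operatorname{osc}g-\Lambda_0\theta^2Kg}{1+\Lambda_0\theta^2}\le\min\Big\{\frac{\operatorname{osc}g}{2\sqrt{\Lambda_0}},\ \frac{(\operatorname{osc}g)^2}{4\Lambda_0Kg}\Big\}.\tag{8}$$
The second bound is used only where $Kg>0$.

*Case 1: $\beta\le1/(30d)$.* By (6), $|f-1|\le\beta$ and $|\sqrt h-1|\le(1+2^{-1/2})\beta$. Hence $|h-1|\le\sigma:=4\beta$. Since $g$ lies between $f$ and $h$, all of $g,h,Kg,Kh,Mg,Ph$ take values in $[1-\sigma,1+\sigma]$.

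On this interval $|\ln u|\le2\sigma$, and $(2d+3)\cdot2\sigma\le7d\sigma\le1$. So, on the square $[1-\sigma,1+\sigma]^2$,
$$0\le\partial_1\Phi=(d+2)\frac{u_1^{d+1}}{u_2^d}\le6d,\qquad|\partial_2\Phi+d|=d\,\Big|\frac{u_1^{d+2}}{u_2^{d+1}}-1\Big|\le14d^2\sigma.$$
By (8), $0\le Mg-Kg\le2\sigma^2/\Lambda_0\le2\eta\sigma^2$. The function $Ph-Kh=\eta(\nu'(h)-Kh)$ is at most $2\eta\sigma$ in absolute value, and its $\nu$-mean is zero by (3).

By convexity, with the derivatives evaluated at $(Mg,Ph)$, the left side of (7) is at most
$$\nu\big(\partial_1\Phi\cdot(Mg-Kg)\big)+\nu\big((\partial_2\Phi+d)(Ph-Kh)\big)\le(12d+28d^2)\eta\sigma^2\le544\,d^2\eta\beta^2\le c\beta^2.$$

*Case 2: $\beta>1/(30d)$.* By (6), $F:=\max f\le1+\beta\le31d\beta$. By (8) and (3),
$$Mg\le Kg+\eta c\max g,\qquad Ph\ge(1-\eta)Kh+\eta c\max h.$$
Jensen's inequality gives $\varphi(Kg,Kh)\le F$. Evaluating $f$ at a maximizer of $g$ gives $\varphi(\max g,\max h)\le F$. Using monotonicity, subadditivity and $(1-\eta)^{-d/2}\le1+d\eta$, we obtain
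$$\varphi(Mg,Ph)\le(1-\eta)^{-d/2}\varphi(Kg,Kh)+\eta cF\le\varphi(Kg,Kh)+2d\eta F.$$
Squaring, and using $4d\eta\le1$, yields
$$\Phi(Mg,Ph)-\Phi(Kg,Kh)\le5d\eta F^2\le4805\,d^3\eta\beta^2\le c\beta^2.$$
Thus (7) holds in both cases. ∎

#### 5.1.2 Extension to All Agents

Fix $W\ge1$, a state $s$, and a vector $v\in\{0,1/J,\dots,1-1/J\}^{\mathcal S}$. Put $j=Jv(s)$. Call $x\in X$ *improvable at $(s,v)$* if some profile $y$ of mixed actions satisfies
$$w(y,\mathcal E(x))\le W\qquad\text{and}\qquad Q_v(s,y)\ge v(s)+4/J.$$
Define the set of good trials and, for $\rho>0$, the set of *traps*:
$$G(s,v)=\{z\in X:\ Q_v(s,\mathcal E(z))\ge v(s)+3/J\},$$
$$\mathcal T(s,v)=\{x\in X:\ x\text{ is improvable at }(s,v)\text{ and }P_j(x,G(s,v))\le\rho\}.$$

**Proposition 3.** *For every number of agents, $\nu_j(\mathcal T(s,v))\le\rho^d(JW)^{d+2}$.*

*Proof.* Write $G=G(s,v)$ and fix $\zeta>0$. Let $g_0=\mathbf 1_G$ and $h_0=\mathbf 1_G+\zeta$. For $i=1,\dots,n$, obtain $g_i$ from $g_{i-1}$ by applying agent $i$'s operator $M$ in coordinate $i$. Obtain $h_i$ from $h_{i-1}$ by applying $P^i_j$ in the same coordinate.

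Let $\mu_i$ be the product measure with level-$j$ marginals in the first $i$ coordinates and level-$(j+1)$ marginals in the rest. Apply (5) in coordinate $i$ with the other coordinates fixed, and then integrate over them. This gives $\mu_i(\Phi(g_i,h_i))\le\mu_{i-1}(\Phi(g_{i-1},h_{i-1}))$. Since $h_n(x)=P_j(x,G)+\zeta$ and $\Phi(g_0,h_0)\le1$, we conclude that
$$\sum_x\nu_j(x)\,\frac{g_n(x)^{d+2}}{(P_j(x,G)+\zeta)^d}\le1.\tag{9}$$

Now let $x$ be improvable through $y$. Take $\kappa^i$ from Proposition 1 for each pair $(x^i,y^i)$, and let $\kappa=\bigotimes_i\kappa^i$. By multilinearity and $Q_v\le1$,
$$v(s)+\frac4J\le Q_v(s,y)=\sum_z\kappa(z)\,Q_v(s,\mathcal E(z))\le v(s)+\frac3J+\kappa(G).$$
Thus $\kappa(G)\ge1/J$. On the other hand, integrating $g_0$ against $\kappa^1,\dots,\kappa^n$ in turn and using the definition of $M$ at each step gives
$$\kappa(G)\le g_n(x)\prod_i\big(1+\Lambda_0\|\kappa^i-K^i(x^i,\cdot)\|^2\big)\le g_n(x)\,W.$$
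So $g_n\ge1/(JW)$ on $\mathcal T(s,v)$. By (9), $\nu_j(\mathcal T(s,v))\le(\rho+\zeta)^d(JW)^{d+2}$. Let $\zeta\to0$. ∎

#### 5.1.3 Rate Characterization

Within an epoch the agents follow a stationary profile. Waiting for the states one after another, $N$ times over, shows that an epoch lasts at most $N|\mathcal S|D$ stages in expectation. This is the first claim of Theorem 1.

Condition on the past and on the trial modes. We can generate the epoch by drawing, for each state, an independent i.i.d. sequence of (reward, next state) pairs and using one pair per visit. The fast critic at $s$ uses exactly the first $N$ pairs of the sequence for $s$. The variables $q(s)$ are therefore conditionally independent across states. Each is an average of $N$ i.i.d. variables in $[0,1]$ with mean $Q_v(s,\mathcal E(z(s)))$. By Hoeffding's inequality, each of the events
$$q(s)\ge Q_v(s,\mathcal E(z(s)))+1/J\qquad\text{and}\qquad q(s)\le Q_v(s,\mathcal E(z(s)))-1/J\tag{10}$$
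has conditional probability at most $e^{-2N/J^2}\le L^{-2}$.

It follows that $(x_\ell,v_\ell)$ is a finite, time-homogeneous Markov chain. Independently for each $s$, it draws $z(s)\sim P_{Jv(s)}(x(s),\cdot)$ and accepts with a probability that depends only on $(s,z(s),v)$. For the analysis, we continue this chain beyond epoch $L$.

Acceptance favors good trials, so $x_L(s)$ need not have law $\nu_j$. The next proposition bounds this bias.

**Proposition 4.** *Fix $s$. Suppose that sets $U(v)\subseteq X$ satisfy $\nu_{Jv(s)}(U(v))\le b$ for all $v\in\{0,1/J,\dots,1-1/J\}^{\mathcal S}$. Then $\Pr(x_L(s)\in U(v_L))\le L^Jb$.*

*Proof.* Realize the chain, including its initialization, with independent random seeds for each state and epoch. For a set $I\subseteq\{1,\dots,L\}$ with $|I|\le J-1$, define a process $(x^I,v^I)$ from the same seeds, in which the trial at $s$ is accepted exactly in the epochs of $I$. The other states follow the original rule.

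In this process the trajectory of $v^I(s)$ is deterministic. Hence $x^I_L(s)$ depends only on the seeds of $s$, and it has law $\nu_{|I|}$ by (3). The other states are affected by $s$ only through $v^I(s)$, so $v^I_L$ depends only on their seeds. Thus $x^I_L(s)$ and $v^I_L$ are independent, and $Jv^I_L(s)=|I|$. This gives $\Pr(x^I_L(s)\in U(v^I_L))\le b$.

The true process coincides with $(x^I,v^I)$ when $I$ is its own set of acceptance epochs at $s$. A union bound over the at most $\sum_{l<J}L^l\le L^J$ sets $I$ completes the proof. ∎

As a side consequence, apply Proposition 4 together with Hoeffding's inequality to the number of explorers. With probability at least $1-|\mathcal S|/L$, every state has at most $\epsilon n+\sqrt{(J+1)n\ln L/2}$ of them. All other agents play pure actions there.

**Proposition 5.** *The probability that some trial is accepted in epoch $\ell$ is at most $(|\mathcal S|J)^3/\ell$.*

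*Proof.* The chain changes its state exactly when some trial is accepted. This happens at most $H=|\mathcal S|J$ times. Condition on the sequence of distinct states of the chain. The holding times $Y_1,Y_2,\dots$ before the successive jumps are then independent geometric variables on $\{1,2,\dots\}$. Their mass functions are nonincreasing, so $\Pr(Y_a=u)\le1/u$.

If the $l$-th jump occurs in epoch $\ell$, then $Y_1+\dots+Y_l=\ell$ and $Y_a\ge\ell/l$ for some $a\le l$. For fixed $a$, conditioning on the other holding times bounds the probability of this event by $l/\ell$. Summing over $a\le l\le H$ gives at most $H^3/\ell$. ∎

#### 5.1.4 Last-Iterate Characterization

Let $Z=|\mathcal S|^3J^4W/\sqrt L$. We may assume $Z\le1$, since otherwise (4) is trivial. Set $\rho=1/(JW\sqrt L)$. We exclude three events.

*(a) The fast critic overestimates.* The first event in (10) occurs at some state in one of the first $L$ epochs with probability at most $|\mathcal S|/L\le Z$.

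*(b) Some $x_L(s)$ lies in $\mathcal T(s,v_L)$.* Since $d=2J+2$, Proposition 3 bounds the measure of each set of traps by $L^{-J-1}(JW)^2$. By Proposition 4, the event has probability at most $|\mathcal S|(JW)^2/L\le Z^2\le Z$.

*(c) Some $x_L(s)$ is improvable at $(s,v_L)$ but is not a trap.* In this case, the next trial at $s$ lies in $G(s,v_L)$ with conditional probability greater than $\rho$. By (10), such a trial is accepted with probability at least $1-L^{-2}\ge1/2$. Proposition 5 for epoch $L+1$ therefore bounds the probability of (c) by $2(|\mathcal S|J)^3/(\rho L)=2Z$.

With probability at least $1-4Z$, none of these events occurs. We show that $\mathrm{SG}_W(\pi_L)\le\delta$ in that case. For a stationary profile $\pi$, define $(\mathcal B_\pi v)(s)=Q_v(s,\pi(s))$, extended affinely to all real vectors $v$. This operator is a monotone $\gamma$-contraction with fixed point $v_\pi$.

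First, we claim that $\mathcal B_{\pi_\ell}v_\ell\ge v_\ell$ for all $\ell\le L$. This holds for $v_0=0$. At a state with no acceptance, the inequality persists because $v$ only increases. At a state with an acceptance, the exclusion of (a) gives
$$Q_{v_\ell}(s,\pi_\ell(s))\ge Q_{v_{\ell-1}}(s,\pi_\ell(s))\ge q(s)-1/J\ge v_{\ell-1}(s)+1/J=v_\ell(s).$$
This proves the claim. Iterating $\mathcal B_{\pi_L}$ now yields $v_{\pi_L}\ge v_L$.

Second, the exclusion of (b) and (c) means that no $x_L(s)$ is improvable. So every $\tilde\pi$ with $w(\tilde\pi(s),\pi_L(s))\le W$ for all $s$ satisfies $\mathcal B_{\tilde\pi}v_L\le v_L+4/J$. Iterating $\mathcal B_{\tilde\pi}$ yields
$$v_{\tilde\pi}\le v_L+\frac4{J(1-\gamma)}\le v_{\pi_L}+\delta.$$
This proves Theorem 1. ∎

### 5.2 Proof of the Lower Bounds

In a single-state game, the value of a profile $\pi$ is its expected reward $r(\pi)$. In each part we draw the game at random and bound the learner's average success probability.

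*(i)* Let $n_0=\lfloor k/(4\sqrt\delta)\rfloor$, so that $n_0\ge k/(5\sqrt\delta)\ge4k$. Only the first $n_0$ agents will matter, and we ignore the rest. The actions are $0,\dots,m-1$, and $|a|$ counts the nonzero entries of $a$. Let $r_0(a)=\frac12(1-|a|/n_0)$. Draw uniformly a set $C$ of $k$ agents and a vector $b\in\{1,\dots,m-1\}^C$. Put
$$V=\{a:\ a^C=b,\ |a|\le2k\},$$
and let $r=1$ on $V$ and $r=r_0$ elsewhere.

We claim that every $(k,\delta)$-strong profile has $\pi(V)>\delta$. Suppose instead that $\pi(V)\le\delta$, so that $r(\pi)\le r_0(\pi)+\delta$. Let $\lambda=\mathrm E_\pi|a|$. The $k$ agents most likely to play a nonzero action can switch to $0$ and obtain at least $r_0(\pi)+k\lambda/(2n_0^2)$. Hence $\lambda\le4n_0^2\delta/k\le k/4$. By Markov's inequality, the coalition $C$ then reaches $V$ with probability at least $3/4$ by playing $b$. Since $3/4>1/2+2\delta\ge r(\pi)+\delta$, this is a contradiction.

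A fixed joint action lies in $V$ with probability at most
$$\frac{\binom{2k}k}{\binom{n_0}k(m-1)^k}\le\Big(\frac{2k}{n_0(m-1)}\Big)^k\le u:=\Big(\frac{10\sqrt\delta}{m-1}\Big)^k.$$
Run the learner on $r_0$ with the same internal randomness. This run is independent of $(C,b)$. It differs from the run on $r$ only if one of its actions lies in $V$, which has probability at most $Tu$. Its output satisfies $\pi(V)>\delta$ with probability at most $u/\delta$. Hence $1/2\le(T+1/\delta)u$.

*(ii)* Let $\Gamma=\binom nk$ and suppose that $T+1\le\Gamma/16$. Let the rewards $r(a)$ be independent Bernoulli variables with mean $4/\Gamma$. With probability at least $3/4$, the $T$ chosen actions and the output all have reward $0$.

Given any such run, at least $15\Gamma/16$ of the profiles at Hamming distance $k$ from the output are untried. They all have reward $0$ with probability at most $e^{-15/4}<1/4$. Otherwise, some coalition gains $1$. The success probability is thus less than $1/2$, a contradiction.

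*(iii)* Let the actions be $\pm1$, and put $\theta=(R/n)^{1/p}$ and $u=e^{-n\theta^2/8}$. Draw $b\in\{\pm1\}^n$ uniformly, and let $r(a)=\mathbf 1\{\sum_ib^ia^i\ge n\theta/2\}$. By Hoeffding's inequality, a fixed joint action has reward $1$ with probability at most $u$.

Run the learner on the zero game with the same internal randomness, and let $\pi$ be its output. This run is independent of $b$. It differs from the run on $r$ with probability at most $Tu$, and $\mathrm E\,r(\pi)\le u$.

Let $\tilde\pi^i$ play $b^i$ with probability $\theta$ and follow $\pi^i$ otherwise. Then $\sum_i\|\tilde\pi^i-\pi^i\|^p\le R$. Given $\pi$, with $b$ uniform and $a\sim\tilde\pi$, the products $b^ia^i$ are independent and have mean $\theta$. Hence $\mathrm E[1-r(\tilde\pi)]\le u$. By Markov's inequality, $r(\tilde\pi)-r(\pi)\le1/2$ with probability at most $4u$. Therefore $1/2\le(T+4)u$. This proves Theorem 2. ∎

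## 6 Illustrative Examples

*Hidden task forces.* Suppose that the reward and the transition at each state $s$ depend only on an unknown set $C_s$ of at most $k$ agents. Nash equilibria of such games can be worthless. For example, if the reward is $1$ only when two particular agents both play action $1$, then everyone playing $0$ is an equilibrium of value $0$. However, any profile can be made optimal by changing the agents in $C_s$ at each state $s$. This deviation has weight at most $(1+\Lambda)^k$ at every state. Theorem 1 thus gives $\delta$-optimality for the team within the time of Corollary 1(i), without ever identifying the sets $C_s$.

*A collective threshold.* Let the actions be $\pm1$ and let $r(a)=\mathbf 1\{\sum_ia^i\ge3\sqrt n\}$. For large $n$, uniform play has value below $0.01$. A coalition of size $k$ gains only $O(k/\sqrt n)$, so uniform play is approximately strong for every fixed $k$. If every agent raises its probability of $+1$ by $3/\sqrt n$, however, the value exceeds $0.99$ by the central limit theorem. This deviation satisfies (1) with $R=9$. Euclidean stability therefore excludes failures that bounded coalitions do not detect.

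## 7 Concluding Remarks

Independent agents with a common reward can learn to withstand all coalitions of size $k$, and all joint deviations of bounded Euclidean length, in a time that does not depend on the size of the team. The order of the exponent is optimal, Euclidean length cannot be replaced by a higher $\ell_p$ norm, and some agents must be allowed to keep randomizing.

The result has limitations. The constants are large, and the exponents in Corollary 1(i) and Theorem 2(i) differ by a constant factor. The guarantee concerns the actor profile, not the trials played during learning. The agents must use common parameters and observe the same reward realization, whereas Donmez et al. (2026) allow private reward noise and also treat zero-sum games. We leave open whether the bounds survive private noise or the presence of an adversary.
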